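\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\Nat}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Games with late certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordination games with imperfect information and observable
$\omega$-regular winning conditions can be solved if the players keep
regaining joint certainty about the current state. We ask whether this
certainty may arrive late.

Suppose that, in all rounds except one out of every $p\ge 3$, the state is
publicly known up to $c$ candidates, and the right one is disclosed to
everybody in the next round. We show that, however large $p$ is, synthesis
for safety conditions is undecidable with three players and $c=2$, and with
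two players and $c=3$. Both values of $c$ are optimal. For two players, we
also classify all periodic schedules that prescribe with which delay, if
ever, each player learns each state. Synthesis is decidable exactly when
some state is learnt by both without delay, or there are no two equal or
consecutive rounds such that one player may miss the first and the other
player the second.
\end{abstract}

\section{Introduction}

Distributed synthesis asks for programs that make several components, each
with a partial view of a system, satisfy a specification together. In game
terms, a coalition of players with imperfect information has to win against
nature on a finite graph. The problem is undecidable in
general~\cite{PR90,Jan07}, and for fixed architectures the obstruction is an
information fork between two components~\cite{FS05}.

Berwanger and Mathew~\cite{BM14} found a way around this obstruction for
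winning conditions that all players can observe. If, along every play, the
current state becomes evident to everybody infinitely often, then synthesis
is decidable. They later extended the result from this condition of
\emph{recurring certainty} to recurring common knowledge of the state, and
showed that the problem is \textsc{NExpTime}-complete for parity
conditions~\cite{BM17}. Recurring hierarchical information is sufficient as
well~\cite{BMB18}.

News about a distributed system takes time to travel, so the players will
more often be certain of a recent state than of the current one. There are
reasons to expect that this does no harm. If \emph{every} state is disclosed
with bounded delay, finite-state strategies
suffice~\cite[Section~5.2]{BMR16}. In stochastic control, sharing all
information periodically with a delay of one step yields a separation
theorem~\cite{OVLW97}. Moreover, the classical undecidability arguments keep
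a secret in the state for an unbounded time, typically the offset between
two simulated computations, and a late disclosure destroys such a secret
just as a timely one does.

We show that lateness is nevertheless fatal, and we determine where
decidability ends. Both of the following results concern observable
$\omega$-regular winning conditions, and the negative parts hold already for
safety.
\begin{itemize}
\item Fix $p\ge3$ and suppose that, in every round not divisible by $p$, the
state is publicly known up to $c$ candidates and is disclosed one round
later. For $n\ge2$ players, synthesis is decidable if, and only if, $c=1$ or
$n=c=2$. The case $c=1$ falls under recurring certainty. Thus, with three
players, the theorem of~\cite{BM14} fails when a single bit arrives a single
round late.
\item Fix a periodic schedule that gives, for each of two players and each
round, a deadline for learning the state of that round, or no deadline.
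Synthesis is decidable if, and only if, both players learn some state at
once, or no round without a deadline for one player is equal or adjacent to
a round without a deadline for the other. The second alternative includes
games that satisfy none of the decidability criteria above.
\end{itemize}

For the lower bounds, we let nature deposit the state of a simulated game
with the players, as a tuple of private signals, and forget it. Many rounds
later, the players are asked to hand their signals back. The difficulty is
to make them do so truthfully, although nature has no record of the signals
and every intermediate state has been published. We achieve this with nested
families of decoy signals. In each round, one family forces the actions of
the players and then drops out of the game; the forced actions give nature
just the information it needs to use the next family. The upper bounds rest
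on the tracking construction of Berwanger, Kaiser, and Puchala~\cite{BKP11}.

The closest classifications that we know of are those of B\'erard et
al.~\cite{BBBFS20} and Bollig et al.~\cite{BBFGNS26}, for two processes that
send their entire views over unreliable links. There, a specification may
refer to private inputs and outputs arbitrarily far in the past. Here the
winning condition is observable, so all hidden memory resides in the state,
which is precisely what gets disclosed. Further borrowed ideas are credited
where they are used.

\section{Coordination games}

We work in the model of~\cite{BM14}. Each player $i\in\{1,\dots,n\}$ has
finite sets $A^i$ of actions and $B^i$ of observations, and $A$ denotes the
set of action profiles. A \emph{game structure} has a finite set $V$ of
states, an initial state $v_0$, moves $\Delta\subseteq V\times A\times V$
with $\Delta(v,a)\neq\emptyset$ for all $v$ and $a$, and observation
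functions $\beta^i\colon V\to B^i$. At a state $v$, the players choose a
profile $a$ simultaneously and nature picks a state in $\Delta(v,a)$.
Players observe their own actions: two moves whose targets agree under
$\beta^i$ carry the same action of Player~$i$. Hence the target of a move
determines its action profile, and we write histories as state sequences
$\pi=v_0\dots v_t$. We call $t$ the \emph{length} of $\pi$ and $v_r$ its
state at \emph{round}~$r$. We write $\pi\sim^i\pi'$ if applying $\beta^i$ to
the two histories gives the same sequence.

A \emph{strategy} $s^i$ maps histories to $A^i$ and is constant on
$\sim^i$-classes. It is \emph{finite-state} if a finite automaton computes it
from the observations. A history or infinite play \emph{follows} $s^i$ if
every action of Player~$i$ in it is the one that $s^i$ prescribes. Whether a
history follows $s^i$ depends only on its $\sim^i$-class.

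A \emph{game} adds a finite colouring of the states and an $\omega$-regular
set of winning colour sequences. Throughout, and as in~\cite{BM14}, colours
are \emph{observable}: every $\beta^i$ separates states of different
colours. A strategy profile is \emph{winning} if every play that follows it
has a winning colour sequence. In a \emph{safety game}, states are coloured
safe or unsafe, and the players must avoid the unsafe ones.

We call a class of games \emph{solvable} if an algorithm decides, for every
game in the class, whether a winning profile exists, and constructs a
finite-state one if so. We call the class \emph{strongly undecidable} if no
algorithm accepts all its safety games that have a finite-state winning
profile and rejects all those that have no winning profile at all. In that
case, the existence of a winning profile and the existence of a finite-state
one are both undecidable.

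\section{Late certainty}

Following~\cite{BM14}, we measure public information by a fictitious
Player~$0$. His observation $\beta^0(v)$ is the class of $v$ under the
equivalence generated by all pairs of states that some actual player cannot
distinguish. Thus $\pi\sim^i\pi'$ implies $\pi\sim^0\pi'$. The
\emph{candidates} at a history $\pi$ are the last states of the histories
$\pi'\sim^0\pi$. Recurring certainty means that every play has infinitely
many prefixes with a single candidate.

For $i\in\{0,\dots,n\}$, we say that Player~$i$ \emph{learns round $t$ with
delay $d$} if any two histories $\pi\sim^i\pi'$ of length $t+d$ have the same
state at round~$t$. The same is then true for every larger delay. A game has
\emph{late certainty of width $c$ and period $p$} if, for every round $t$
not divisible by $p$, each history of length $t$ has at most $c$ candidates,
and Player~$0$ learns round $t$ with delay~$1$.

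\begin{theorem}\label{thm:width}
Let $n\ge2$, $c\ge1$, and $p\ge3$. The class of $n$-player games with late
certainty of width $c$ and period $p$ is solvable if $c=1$ or $n=c=2$. In
all other cases it is strongly undecidable.
\end{theorem}

Next, we allow the delays to depend on the player and the round. A
\emph{schedule} for two players is a pair of periodic functions
$d^1,d^2\colon\{1,2,\dots\}\to\Nat\cup\{\infty\}$. A game \emph{meets} the
schedule if Player~$i$ learns round $t$ with delay $d^i(t)$ whenever this
value is finite. A round $t$ is \emph{prompt} if $d^1(t)=d^2(t)=0$, and it is
\emph{lost} for Player~$i$ if $d^i(t)=\infty$. A \emph{fork} consists of a
round $t$ lost for Player~$1$ and a round $t'$ lost for Player~$2$ with
$|t-t'|\le1$.

\begin{theorem}\label{thm:schedule}
The class of two-player games that meet a given schedule is solvable if the
schedule has a prompt round or has no fork. Otherwise it is strongly
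undecidable.
\end{theorem}

As an example, take the schedule of period four with
$d^1=(\infty,1,0,1)$ and $d^2=(0,1,\infty,1)$. It is met when nature draws a
fresh bit in every round, shows the bits of rounds $1,5,\dots$ only to
Player~$2$, those of rounds $3,7,\dots$ only to Player~$1$, and the others to
both players one round later. After the start, the state is never common
knowledge, and from round~$3$ on the information of the players is
incomparable. Still, the schedule has no fork, so its class is solvable. If
we change $d^2$ to $(0,\infty,1,1)$, the class becomes strongly undecidable.

\subsection{Solving the decidable cases}

By a \emph{structure} we mean a finite set whose elements are labelled with
states, together with an equivalence $\sim^i$ for each actual player. Its
components are taken with respect to the union of these equivalences. A
homomorphism preserves the labels and every $\sim^i$, and two structures are
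\emph{equivalent} if each has a homomorphism to the other. The histories of
length $t$ that follow a profile $s$, labelled with their last states, form a
structure. Its components are the \emph{epistemic models} of $s$ at
round~$t$.

The next lemma is the method of~\cite{BKP11}. We recall the argument in
order to obtain the exact form that we need.

\begin{lemma}\label{lem:tracking}
A class of games is solvable if each of its games admits numbers $m$ and $p$
with the following property: among any $p$ consecutive rounds there is one at
which every epistemic model, of every profile, is equivalent to a structure
with at most $m$ elements.
\end{lemma}

\begin{proof}
An \emph{assignment} on a structure gives each element $k$ an action profile
$a_k$ such that $a^i_k$ is constant on $\sim^i$-classes. The resulting
\emph{update} has an element $(k,v)$ with label $v$ for each move from the
label of $k$ via $a_k$ to $v$. It relates $(k,v)\sim^i(k',v')$ if
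$k\sim^i k'$ and $\beta^i(v)=\beta^i(v')$. An assignment can be pulled back
along a homomorphism $h$, and then $(k,v)\mapsto(h(k),v)$ is a homomorphism
between the updates. The \emph{core} of a structure is a smallest equivalent
structure. All its endomorphisms are automorphisms, so it is unique up to
isomorphism.

Consider the following game of perfect information on cores, starting from a
single element labelled $v_0$. A coordinator chooses an assignment, an
opponent chooses a component of the update, and the core of that component
is the next position. By observability, all labels in a position have the
same colour. The coordinator has to produce a winning colour sequence.

Every position $C$ reached at round $t$ is equivalent to an epistemic model
$K$ at round $t$. Indeed, assume this for $C$, and choose homomorphisms
$g\colon C\to K$ and $h\colon K\to C$ with $hg=\mathrm{id}$. Pull the
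coordinator's assignment back along $h$, and let the profile play
accordingly on $K$. Both maps extend to the updates, still with
$hg=\mathrm{id}$. Hence each component of the update of $C$ is equivalent to
the component of the update of $K$ that contains its image, and the latter
is an epistemic model. By hypothesis, all reachable positions therefore have
at most $m|V|^p$ elements. So we can construct the game on cores, decide its
winner, and compute a finite-state winning strategy~\cite{BL69}.

If the players have a winning profile $s$, the coordinator maintains a
homomorphism from the current position to an epistemic model of $s$ and pulls
back the actions of $s$. By K\"onig's lemma, the colour sequence that he
produces belongs to a play following $s$, so he wins. Conversely, suppose
that he has a finite-state winning strategy, and fix a homomorphism from each
component to its core. The players simulate the strategy, while the actual
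history designates an element $k$ of the current position, labelled with the
current state. Player~$i$ stores the position, the coordinator's memory, and
the $\sim^i$-class of $k$. These data determine his action. With his next
observation, they also determine the class of $(k,v)$ in the update, hence
its component and his class in the new position. This yields a finite-state
winning profile.
\end{proof}

A structure with a single label is equivalent to a singleton. Hence
Lemma~\ref{lem:tracking} covers width~$1$ and schedules with a prompt round,
which are the cases known from~\cite{BM14,BM17}. Two solvable cases remain.

\begin{lemma}\label{lem:two}
For $p\ge3$, the class of two-player games with late certainty of width $2$
and period $p$ is solvable.
\end{lemma}

\begin{proof}
Let $K$ be an epistemic model at a round $t\equiv2\pmod p$. It lies within
one $\sim^0$-class, and neither $t-1$ nor $t$ is divisible by $p$. So its
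histories share the state $v$ at round $t-1$ and have at most two last
states. We show that $K$ is equivalent to a structure with at most two
elements. This is clear for one last state, so suppose there are two, $u$
and $w$.

Assume first that some player, say Player~$1$, distinguishes $u$ from $w$.
As $K$ is connected, it contains histories $\pi\sim^2\pi'$ ending at $u$ and
$w$. Map every history to $\pi$ or $\pi'$, according to its last state. This
preserves $\sim^2$ trivially, and it preserves $\sim^1$ because
$\sim^1$-related histories end at the same state.

Otherwise, neither player distinguishes $u$ from $w$, so both states are
reached from $v$ by the same action profile. Take $\pi\in K$ ending at $u$
and replace its last state by $w$. The result $\pi'$ is a history
indistinguishable from $\pi$ for both players, so it lies in $K$. Again,
mapping by last states is a homomorphism onto $\{\pi,\pi'\}$. In both cases,
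Lemma~\ref{lem:tracking} applies.
\end{proof}

\begin{lemma}\label{lem:nofork}
For a schedule without a fork, the class of two-player games that meet it is
solvable.
\end{lemma}

\begin{proof}
Let $L^i$ be the set of rounds lost for Player~$i$, and let $\delta$ be the
largest finite delay. Consider an epistemic model $K$ of a profile $s$ at a
round $t\ge\delta$, and call the rounds up to $t-\delta$ \emph{old}. For
$\pi\in K$, let $X^i(\pi)$ list its states at the old rounds outside $L^i$,
and let $z(\pi)$ be its suffix from round $t-\delta$ on. Since $L^1$ and
$L^2$ are disjoint, we can identify $\pi$ with the triple
$(X^1(\pi),X^2(\pi),z(\pi))$.

At an old round outside $L^1\cup L^2$, the state is preserved by both
$\sim^1$ and $\sim^2$, so it is constant on $K$. At an old round in $L^i$,
the observation of Player~$i$ is constant on $K$: it is preserved by
$\sim^i$, and the other player knows the state. Consequently, for
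$\pi,\pi'\in K$,
\begin{equation}\label{eq:sim}
\pi\sim^i\pi' \quad\Longleftrightarrow\quad
X^i(\pi)=X^i(\pi') \text{ and } \beta^i(z(\pi))=\beta^i(z(\pi')).
\end{equation}

Next, let $\pi,\pi'\in K$ have the same suffix $z$. We claim that
\begin{equation}\label{eq:mix}
(X^1(\pi),X^2(\pi'),z)\in K .
\end{equation}
Define a state sequence $\rho$ that agrees with $\pi$ outside $L^1$ and with
$\pi'$ outside $L^2$. This is consistent, because $\pi$ and $\pi'$ agree
outside $L^1\cup L^2$. As there is no fork, any two consecutive rounds both
avoid $L^1$ or both avoid $L^2$. So every step of $\rho$ is a step of $\pi$
or of $\pi'$, and $\rho$ is a history. At the rounds in $L^i$, Player~$i$
has the same observations in $\pi$ and $\pi'$. Hence $\rho\sim^1\pi$ and
$\rho\sim^2\pi'$. It follows that $\rho$ follows $s^1$ and $s^2$ and lies in
$K$, which proves~\eqref{eq:mix}.

Define the \emph{type} of a value $X$ taken by $X^i$ on $K$ as the set
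$\{z(\pi): \pi\in K,\ X^i(\pi)=X\}$. For each player, pick one representative
of every type, and write $\overline X$ for the representative of the type
of~$X$. The map $(X^1,X^2,z)\mapsto(\overline{X^1},\overline{X^2},z)$ takes
$K$ into $K$ by~\eqref{eq:mix}, and it is a homomorphism by~\eqref{eq:sim}.
With $m=|V|^{\delta+1}$, its image has at most $m4^m$ elements. So
Lemma~\ref{lem:tracking} applies.
\end{proof}

\subsection{Forcing the players to tell the truth}

We turn to the lower bounds and first consider a single round. Let $\Sigma$
be a finite set of \emph{signals}, each owned by one player. A \emph{deal}
$\sigma$ consists of one signal $\sigma^i$ for each player~$i$. We want a
player who holds the signal $z$ to send a prescribed \emph{message}
$\alpha(z)$. The referee does not see the deal. He sees only the messages and
a \emph{mark}, which takes $c$ values and is computed from the signal of one
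player. We write $\alpha(\sigma)$ for the profile $(\alpha(\sigma^i))_i$.

The next lemma shows that additional deals make such a referee sufficient.
It pins every signal to a rigid frame, a familiar technique for graph
homomorphisms~\cite{HN04}. What matters here is that very few marks are
needed, and that all original signals receive the same mark.

\begin{lemma}\label{lem:force}
Let $(n,c)$ be $(2,3)$ or $(3,2)$, and let $j$ be a player. Given a set $S$
of deals over $\Sigma$ and a map $\alpha\colon\Sigma\to M$ into a finite set,
one can construct a finite set $F$ of signals disjoint from $\Sigma\cup M$, a
set $D$ of deals over $\Sigma\cup F$, and a map $\chi$ from the signals of
Player~$j$ to $\{0,\dots,c-1\}$, with the following properties.
\begin{enumerate}
\item[(a)] Every deal in $D$ contains a signal from $F$, every signal occurs
in a deal in $D$, and $\chi(z)=0$ for all signals $z\in\Sigma$ of Player~$j$.
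\item[(b)] Extend $\alpha$ by the identity on $F$, and define the \emph{test}
\[
T=\{(\chi(\sigma^j),\alpha(\sigma)) : \sigma\in S\cup D\}.
\]
If a map $\alpha'$ on $\Sigma\cup F$ satisfies
$(\chi(\sigma^j),\alpha'(\sigma))\in T$ for all $\sigma\in D$, then $\alpha'$
agrees with $\alpha$ on~$\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\{1,\dots,m\}$. We first describe $F$ and the \emph{frame deals}.
\begin{itemize}
\item For $n=2$, take signals $x_{-2},\dots,x_{6m+2}$. Player~$j$ owns those
with an even index, marked by $\chi(x_{2k})=k\bmod3$, and the other player
owns the rest. The frame deals are the pairs $\{x_k,x_{k+1}\}$.
\item For $n=3$, take signals $x_{-1},\dots,x_{6m+2}$ and
$y_{-1},\dots,y_{6m+1}$. Player~$j$ owns the $y_k$, marked by
$\chi(y_k)=k\bmod2$. The other two players own the $x_k$ with even and with
odd index, respectively. The frame deals are the triples
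$\{x_k,x_{k+1},y_k\}$.
\end{itemize}
For $0\le b\le m$, let $e_b$ be the frame deal that contains $x_{6b}$ and
$x_{6b+1}$. Its mark is $0$. For $z\in\Sigma$, let $e_b[z]$ arise from $e_b$
by substituting $z$ for the signal with the same owner. The set $D$ consists
of the frame deals and of $e_0[z]$ and $e_{\alpha(z)}[z]$ for all
$z\in\Sigma$. With $\chi=0$ on $\Sigma$, property~(a) holds.

Let $\alpha'$ be as in~(b). We claim that $\alpha'(x_k)=x_{h(k)}$ for a
function $h$ with $h(k+1)=h(k)+1$.

Let $n=2$, and consider the messages of the player other than $j$. In $T$, a
message from $M$ occurs only with mark $0$, and the message $x_{2k+1}$ occurs
exactly with the marks $k$ and $k+1$ modulo~$3$. The frame deals require
$\alpha'(x_{2k+1})$ to occur with both of these marks. So, for odd $l$, we
have $\alpha'(x_l)=x_{h(l)}$ with $h(l)\equiv l\pmod6$. The same holds for
even $l\not\equiv0\pmod6$, because a non-zero mark occurs only together with
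a frame signal that carries it. If $l\equiv0\pmod6$, then
$h(l-1)\equiv5\pmod6$, and the only entry of $T$ with mark $0$ that contains
$x_{h(l-1)}$ pairs it with $x_{h(l-1)+1}$. Hence $h$ is defined everywhere and
preserves indices modulo~$6$. Two frame signals in the same entry of $T$ have
consecutive indices, and the claim follows.

Let $n=3$. Every $x_k$ occurs in a frame deal with mark $1$, and all entries
of $T$ with mark $1$ come from frame deals. So $\alpha'(x_k)=x_{h(k)}$, where
$h(k)\equiv k\pmod2$ by ownership. If an entry of $T$ contains two signals of
the form $x_l$, these are $x_l$ and $x_{l+1}$ for some $l$, and the mark is
$l\bmod2$. The deal $\{x_k,x_{k+1},y_k\}$ therefore gives
$\{h(k),h(k+1)\}=\{l,l+1\}$ with $l\equiv k\pmod2$. Thus $h(k)=l$ and
$h(k+1)=l+1$, as claimed.

In both cases, $h$ translates a finite interval into itself, so it is the
identity. Now let $z\in\Sigma$ and $b\in\{0,\alpha(z)\}$. The deal $e_b[z]$
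contains $x_{6b}$ or $x_{6b+1}$, hence so does $\alpha'(e_b[z])$. An entry of
$T$ that contains one of these signals comes from a frame deal or from a
deal $e_b[z']\in D$, and all frame signals in it have indices between $6b-1$
and $6b+2$. These ranges are disjoint for the two values of $b$, so
$\alpha'(z)$ is not a frame signal. Taking $b=\alpha(z)\ge1$, we conclude
that $\alpha'(z)=\alpha(z')$ for some $z'$ with $e_b[z']\in D$. Every such
$z'$ satisfies $\alpha(z')=b$, so $\alpha'(z)=\alpha(z)$.
\end{proof}

\subsection{Carrying secrets across disclosures}

Call a game \emph{jointly observable} if each state is determined by the
profile of its observations, as in the decentralised Markov decision
processes of~\cite{BGIZ02}. We say that $\calG'$ \emph{simulates} $\calG$ if
$\calG$ has a winning profile whenever $\calG'$ has one, and $\calG'$ has a
finite-state winning profile whenever $\calG$ has one.

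Throughout this subsection, we fix numbers $p\ge3$ and $f\ge2$, and players
$j_0,\dots,j_{p-1}$. The \emph{phase} of a round $t\ge f$ is
$(t-f)\bmod p$. A \emph{cycle} is a block of rounds with phases
$0,\dots,p-1$.

\begin{lemma}\label{lem:simulate}
Let $(n,c)$ be $(2,3)$ or $(3,2)$. For every jointly observable $n$-player
safety game $\calG$, one can construct an $n$-player safety game $\calG'$
that simulates it, in which everybody observes the states before round $f$,
and the following holds for all $r\in\{1,\dots,p-1\}$:
\begin{enumerate}
\item[$(\ast_r)$] At every round of phase $r$, there are at most $c$
candidates, Player~$j_r$ learns the round with delay $0$, and Player~$0$
learns it with delay~$1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Signals.} Let $\Sigma_p$ be the disjoint union of the observation sets
of $\calG$. By joint observability, we can view the state set $V$ of $\calG$
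as a set $S_p$ of deals over $\Sigma_p$. For $r=p-1,\dots,0$ in turn, we
define a map $\alpha_r$ on $\Sigma_{r+1}$. For $r=p-1$ it is the identity,
and otherwise
\[
\alpha_r(z)=
\begin{cases}
\chi_{r+1}(z)&\text{if Player~$j_{r+1}$ owns $z$,}\\
0&\text{if not.}
\end{cases}
\]
We apply Lemma~\ref{lem:force} to $S_{r+1}$, $\alpha_r$, and $j_r$. This
gives $F_r$, $D_r$, $\chi_r$, a test $T_r$, and an extension of $\alpha_r$ to
$\Sigma_r=\Sigma_{r+1}\cup F_r$. Set $S_r=S_{r+1}\cup D_r$. The deals in
$D=D_0\cup\dots\cup D_{p-1}$ are called \emph{decoys}.

\emph{The game.} The first $f$ states of $\calG'$ form a publicly observed
path on which everybody must play $0$. On entering round $f$, nature chooses
a deal in $\{v_0\}\cup D$. A state of phase $0$ consists of the last action
profile and the deal $\sigma$ just chosen; its mark is
$\chi_0(\sigma^{j_0})$. A state of phase $r\ge1$ consists only of $r$ and a
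mark in $\{0,\dots,c-1\}$. In addition, there are winning and losing
\emph{terminal} states, the losing ones being the unsafe states. They are
observed completely by everybody, and they record the last non-terminal state
and the last action profile. Once the play is terminal, only the recorded
action profile changes.

In every phase, each player sends a message, and in phase $p-1$ he attaches
an action of $\calG$ to it. An action of the wrong form leads to a losing
terminal state. From a state of phase $r$ with mark $\kappa$, a message
profile $\mu$ has the following effect.
\begin{enumerate}
\item If $(\kappa,\mu)\notin T_r$, the next state is terminal and losing.
\item Otherwise, if $\mu$ contains a message from $F_r$, the next state is
terminal and winning.
\item Otherwise, by Lemma~\ref{lem:force}(a), we have $\kappa=0$ and
$\mu=\alpha_r(\sigma)$ for some $\sigma\in S_{r+1}$. If $r<p-1$, the play
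enters phase $r+1$, with the message of Player~$j_{r+1}$ as the mark. If
$r=p-1$, then $\mu$ is a state $v$ of $\calG$. If $v$ is unsafe, the next
state is terminal and losing. If it is safe, nature opens the next cycle with
any deal in $\Delta(v,a)\cup D$, where $a$ is the profile of attached actions.
\end{enumerate}
At a non-terminal state, a player observes the phase, his own last action
and, in phase $0$, his own signal. This is a function of the state: on
entering a phase $r\ge1$, Player~$j_r$ has played the mark and all others have
played~$0$.

\emph{Disclosure.} Every player, and therefore Player~$0$, recognises the
phase of a non-terminal state and identifies each terminal state. A phase
$r\ge1$ has $c$ non-terminal states, which Player~$j_r$ distinguishes. If the
successor of such a state is terminal, it displays that state. If it is not
terminal, then the mark was $0$. This proves $(\ast_r)$.

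\emph{From $\calG$ to $\calG'$.} Let $s$ be a finite-state winning profile
for $\calG$. In phase $r$, let a player whose current signal is $z$ send
$\alpha_r(z)$. Player~$i$ feeds his signals to the automaton for $s^i$ and
attaches the action that it prescribes. Where these rules are undefined, he
acts arbitrarily. The resulting strategies are finite-state. Under a deal
$\sigma$, the mark in each phase $r$ that is reached is
$\chi_r(\sigma^{j_r})$, so all tests are passed. A decoy from $D_r$ leads to a
winning terminal state after phase $r$, and a deal from $V$ is reported
correctly in phase $p-1$. As long as no decoy is chosen, the deals form a
history of $\calG$ that follows $s$, so they are safe. Hence the profile wins.

\emph{From $\calG'$ to $\calG$.} Let $s'$ be a winning profile for $\calG'$.
We regard its strategies as functions on all observation sequences. As long
as no terminal state occurs, the observations of a player are determined by
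his own signals and actions. Hence $s'$ determines his action in each phase
from the sequence of signals he has received. Define $s^i(\pi)$ as the action
that Player~$i$ attaches after the signals $\beta^i(\pi)$, or arbitrarily if
he attaches none.

Let $v_0\dots v_k$ follow $s$. We show by induction that, against $s'$, nature
can deal $v_0,\dots,v_{k-1}$ without reaching a terminal state, and then deal
any element of $\{v_k\}\cup D$. This holds for $k=0$. Assume it for $k$, and
let $\alpha'_r(z)$ be the message that the owner of $z$ sends in phase $r$ of
this last cycle, if he has received $z$ and has seen no terminal state. We
claim that
\begin{equation}\label{eq:truth}
\alpha'_r=\alpha_r \text{ on }\Sigma_{r+1},\qquad\text{for }r=0,\dots,p-1.
\end{equation}
Suppose that this holds for all phases before $r$. A decoy $\sigma\in D_r$
belongs to $S_{q+1}$ for all $q<r$, so its holders send the prescribed
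messages in these phases. The play thus reaches phase $r$ with the mark
$\chi_r(\sigma^{j_r})$. Since $s'$ is winning,
$(\chi_r(\sigma^{j_r}),\alpha'_r(\sigma))\in T_r$. As this is true for every
$\sigma\in D_r$, Lemma~\ref{lem:force}(b) gives~\eqref{eq:truth} for phase~$r$.

By~\eqref{eq:truth}, if nature deals $v_k$, then the players reach phase
$p-1$, report $v_k$, and attach the profile $a=s(v_0\dots v_k)$. So $v_k$ is
safe, and nature can continue with any deal in $\Delta(v_k,a)\cup D$. This
completes the induction and shows that $s$ is winning.
\end{proof}

In this construction, the state of phase $0$ is hidden from all players. To
handle a fork between consecutive rounds, we spread the reports and the deal
over two rounds.

\begin{lemma}\label{lem:split}
Let $(n,c)=(2,3)$, $j_{p-1}=1$, and $j_0=2$. For every jointly observable
two-player safety game, one can construct a two-player safety game that
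simulates it and satisfies $(\ast_r)$ for $1\le r\le p-2$. In this game, both
players observe the states before round $f-1$, Player~$1$ observes the state
at round $f-1$ and in phase $p-1$, and Player~$2$ observes the state in
phase~$0$.
\end{lemma}

\begin{proof}
We modify the previous construction so that Player~$1$ reports in phase $p-2$
and Player~$2$ in phase $p-1$, each attaching an action of $\calG$ to his
report. Accordingly, $\alpha_{p-1}$ is now the identity on the signals of
Player~$2$ in $\Sigma_p$ and $0$ on those of Player~$1$, while $\alpha_{p-2}$
is the identity on the signals of Player~$1$ in $\Sigma_{p-1}$ and $0$ on
those of Player~$2$. The other maps, the decoys, and the tests are derived as
before. Rules~1 and~2 stay the same, and Rule~3 changes in two phases.
\begin{itemize}
\item After phase $p-2$, nature chooses any signal $\tau\in\Sigma_0$ of
Player~$1$ and shows it to him. The state of phase $p-1$ consists of $\tau$
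and the last action profile. Its mark is $\chi_{p-1}(z)$, where $z$ is the
signal reported by Player~$1$.
\item After phase $p-1$, the players lose unless their two reports form a
safe state $v$ of $\calG$. If they do, nature chooses
$\sigma\in\Delta(v,a)\cup D$ with $\sigma^1=\tau$, which exists by
Lemma~\ref{lem:force}(a), and shows $\sigma^2$ to Player~$2$. The state of
phase $0$ consists of $\sigma^2$ and the last action profile. Its mark is
$\chi_0(\sigma^2)$.
\end{itemize}
The first deal, from $\{v_0\}\cup D$, is spread over rounds $f-1$ and $f$ in
the same way, with both players playing $0$. As before, a player observes the
phase, his own last action, and any signal shown to him. On entering a
non-terminal state of phase $p-1$, Player~$2$ has played $0$, so Player~$1$
observes the entire state. Symmetrically, Player~$2$ observes the state of
phase $0$. The proof of $(\ast_r)$ for $1\le r\le p-2$ is unchanged.

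A finite-state winning profile for $\calG$ is translated as before, except
that Player~$1$ sets $\tau$ aside until the next cycle begins. In the converse
direction, the only new point is that the message of Player~$1$ in phase
$p-1$ may depend on $\tau$. However, nature can choose every $\tau$ whatever
the current deal is. So the argument for~\eqref{eq:truth} with $r=p-1$ applies
to each fixed $\tau$ separately. The attached actions do not depend on $\tau$,
because Player~$1$ chooses his before he sees $\tau$, and Player~$2$ does not
see it. Thus, after dealing $v_k$, nature can again continue with any
$\sigma\in\Delta(v_k,a)\cup D$, by choosing $\tau=\sigma^1$ first, and the
induction goes through.
\end{proof}

\subsection{Undecidability}

It remains to supply jointly observable games that are hard to solve. We use
the classical device of two players with a hidden offset~\cite{PR90,Jan07}.

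A \emph{domino system} is a finite non-empty set $Q$ with relations
$E_h,E_v\subseteq Q^2$. A \emph{tiling} is a map $\theta\colon\Nat^2\to Q$
with $(\theta(x,y),\theta(x+1,y))\in E_h$ and
$(\theta(x,y),\theta(x,y+1))\in E_v$ for all $x,y$. It is \emph{periodic} if
it depends only on the residues of $x$ and $y$ modulo some positive integer.
By a theorem of Gurevich and Koryakov~\cite{GK72}, see also
\cite[Section~3.1]{BGG97}, the systems with a periodic tiling are recursively
inseparable from those with no tiling.

\begin{lemma}\label{lem:domino}
For every $n\ge2$, the class of jointly observable $n$-player games is
strongly undecidable.
\end{lemma}

\begin{proof}
It suffices to treat $n=2$, since further players can be given one action and
observe only the colour. Given a domino system, let both players have the
action set $Q$. In every round, nature hands each player a bit. A safe state
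lists, for each player, his current bit, the parity of the number of $1$s
handed to him, and his last action. Each player observes his own three
entries. Initially, both bits are set to $1$, both parities to $0$, and the
last actions arbitrarily. If the current bits are $(1,1)$, nature hands out
$(1,1)$, $(0,1)$, or $(0,0)$ next; otherwise it hands out $(0,0)$.

Let $q$ be the last action of Player~$1$. The next actions $a^1,a^2$ must
satisfy three conditions:
\begin{enumerate}
\item[(i)] if the parities are equal, then $a^1=a^2$;
\item[(ii)] if the bit of Player~$1$ is $0$, then $(q,a^1)\in E_v$;
\item[(iii)] if the parities differ, then $(q,a^2)\in E_h$.
\end{enumerate}
After a violation, the play stays in unsafe states that record only the last
actions, and each player observes the colour and his own action. This game is
jointly observable.

Player~$i$ receives a word of the form $1^x0^y$. So, on safe histories, his
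strategy amounts to a map $\theta^i\colon\Nat^2\to Q$. The possible pairs of
words are $(1^x0^y,1^x0^y)$, with equal parities, and
$(1^x0^{y+1},1^{x+1}0^y)$, with different parities. Hence a profile wins if,
and only if, for all $x$ and $y$,
\[
\theta^1(x,y)=\theta^2(x,y),\quad
(\theta^1(x,y),\theta^1(x,y+1))\in E_v,\quad
(\theta^1(x,y),\theta^2(x+1,y))\in E_h .
\]
Thus a winning profile gives a tiling, and a periodic tiling gives a
finite-state winning profile.
\end{proof}

By Lemma~\ref{lem:domino}, a class is strongly undecidable if, for some
$n\ge2$, it effectively simulates all jointly observable $n$-player safety
games. We can now finish both proofs.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
The solvable cases follow from Lemmas~\ref{lem:tracking} and~\ref{lem:two}.
For $(n,c)=(2,3)$ and $(n,c)=(3,2)$, apply Lemma~\ref{lem:simulate} with
$f=p$ and arbitrary players $j_r$. Every round not divisible by $p$ precedes
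round $f$ or has a non-zero phase, so the resulting games have late certainty
of width $c$ and period $p$. Increasing $c$ enlarges the class. To increase
$n$, add players with one action and the observation function $\beta^0$. This
changes neither the information of Player~$0$ nor the existence of winning
profiles, finite-state or otherwise. All remaining pairs $(n,c)$ are covered
in this way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
The solvable cases follow from Lemmas~\ref{lem:tracking}
and~\ref{lem:nofork}. Suppose that the schedule has a fork and no prompt
round, and let $p\ge3$ be a common period of $d^1$ and $d^2$.

Assume first that some round $f$ is lost for both players. By periodicity, we
may take $f\ge2$. For $1\le r\le p-1$, round $f+r$ is not prompt, so we can
choose $j_r$ such that the other player has a positive or infinite delay at
this round. Choose $j_0$ arbitrarily and apply Lemma~\ref{lem:simulate} with
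$(n,c)=(2,3)$. The resulting games meet the schedule: the rounds before $f$
are public, nothing is required in phase $0$, and $(\ast_r)$ covers the other
phases, since each player learns whatever Player~$0$ learns.

Otherwise, after exchanging the players if necessary, there is an $f\ge2$
such that round $f-1$ is lost for Player~$2$ and round $f$ is lost for
Player~$1$. Choose $j_1,\dots,j_{p-2}$ as above and apply
Lemma~\ref{lem:split}. At round $f-1$ and in phases $p-1$ and $0$, one player
observes the state and the round is lost for the other. The remaining rounds
are public or covered by $(\ast_r)$, so these games meet the schedule as well.
\end{proof}

\end{document}
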